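\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtcolorbox{takeaway}[1]{colback=gray!6,colframe=black!60,boxrule=0.4pt,title={\textbf{#1}}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{An Elementary View of Test-Time Training Guarantees:\\
Short Proofs for Filters, Horizons, and Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
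Test-time training (TTT) takes a few gradient steps on a prompt before answering a query. \citet{W} analyzes it in the kernel regime through three theorems: a Bayes-gap identity, a PAC-Bayes bound for the number of steps, and a description of the best update subspace. The proofs draw on Gaussian conditioning formulas, the Donsker--Varadhan principle, and Fan's maximum principle. We prove all three theorems at full strength, in a few lines each, without invoking these results. Specifically, (1) the Bayes-gap identity follows from a sign symmetry and two scalar moments; (2) the step-count bound follows from Markov's inequality and a one-dimensional integral, so that the whole PAC-Bayes layer can be deleted; and (3) the same sign symmetry and a termwise comparison identify every optimal subspace. The devices are classical, and our contribution is the shorter route. That route also shows that, under the Gaussian process benchmark, the penalty for the number of candidate step counts is unnecessary.
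\end{abstract}

\section{Introduction}
\label{sec:intro}

A pretrained model often meets tasks unlike those it was trained on. Test-time training (TTT) responds by updating the parameters on the data available at prediction time \citep{Sun}. Whether this helps depends on how long the update runs and on which parameters may move.

\citet{W} studies these choices in a linearized model. The central theorem of that paper is an exact formula for the excess risk at a query (Thm.~5.2 there). Its two other headline theorems concern the number of steps (Thm.~7.2) and the update subspace (Thm.~8.2). We ask how little is needed to prove them, and we treat all three. We show the following.

\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=*,itemsep=2pt]
\item The posterior mean and the Bayes-gap identity are two substitutions into one coordinate expansion (Thm.~\ref{thm:gap}). No conditional distribution is computed or quoted.

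\item The step-count guarantee needs no posterior over horizons, relative entropy, or variational formula. One paragraph replaces a chain of three lemmas and a corollary, and gives a slightly sharper bound (Thm.~\ref{thm:steps}).

\item The subspace theorem follows from the symmetry used in (C1) and one termwise inequality. This includes the necessity of the top eigenspace and the case of tied eigenvalues (Thm.~\ref{thm:subspace}).
\end{enumerate}

Table~\ref{tab:compare} compares the arguments. The simplification is largest for (C2). It is modest for (C1), whose original proof is already short once the Gaussian conditioning formula is granted. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.16\linewidth}p{0.45\linewidth}p{0.29\linewidth}}
\toprule
Result & Proof in \citet{W} & Proof here\\
\midrule
Bayes gap &
Gaussian conditioning formula (quoted); matrix covariance calculation; diagonalization &
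Sign flip; two scalar moments in the eigenbasis\\[3pt]
Step count &
Donsker--Varadhan PAC-Bayes lemma (quoted); determinant and trace lemma; bound for all posteriors; optimization of the temperature &
One scalar integral; Markov's inequality; union bound\\[3pt]
Subspace &
Posterior lemma (quoted); constrained-estimator lemma; law of total variance; trace maximum (stated without proof or equality case) &
Sign flip; completing a square; one termwise inequality\\
\bottomrule
\end{tabular}
\caption{\textbf{What each proof uses.} The sign flip is Lemma~\ref{lem:flip}, our only lemma.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

\textbf{Training as Bayesian inference.}\,
The models and the three statements are due to \citet{W}, whose paper contains the only earlier proofs of them that we know. \citet{Yao} represent gradient flow as a best linear unbiased predictor and choose the stopping time by restricted maximum likelihood. Goal-oriented low-rank approximation of a Gaussian posterior mean, which is close to the subspace problem, was studied by \citet{Spantini}.

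\textbf{Classical ingredients.}\,
The posterior-mean formula is that of Gaussian process regression \citep{RW}. Our sign flip is a variant of the textbook argument that an uncorrelated Gaussian residual is independent of the data; linearity of regression under spherical symmetry goes back at least to \citet{Kelker}. The exponential-moment calculation in (C2) is the one behind the lower-tail bound of \citet[Lemma~1]{LM}. It is well known that PAC-Bayes bounds for point masses on a finite set reduce to union bounds \citep{Alquier}. The trace maximum in (C3) is due to \citet{Fan}, and the device of subtracting a threshold from the eigenvalues appears, for example, in \citet[Lemma~2.6]{RWahl}. Prop.~\ref{prop:gridfree} is an instance of the principle that ordered families of smoothers can be tuned without paying for their cardinality \citep{Kneip,Golubev,BY}.

\section{Setup: residuals, filters, and a symmetry}
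\label{sec:setup}

A prompt supplies residuals $r\in\R^n$ and features $\Phi\in\R^{n\times d}$, and a query $x$ supplies a feature vector $\phi(x)$. Put $K=\Phi\Phi^\top$ and $k_x=\Phi\phi(x)$. Linearized TTT runs $\theta_{j+1}=\theta_j+\rho\Phi^\top(r-\Phi\theta_j)$ from $\theta_0=0$. After $T$ steps, it changes the query prediction by $k_x^\top q_T(K)r$, where $q_T(\lambda)=\rho\sum_{j<T}(1-\rho\lambda)^j$. This motivates the estimators
\[
\hat h_q(x):=k_x^\top q(K)\,r,
\]
where $q$ is any real function on the spectrum of $K$.

As in \citet{W}, we condition on the geometry, so kernels, Jacobians, and covariance matrices are deterministic. The scales $\sigma$ and $\tau$ are positive. We take for granted the spectral theorem, Markov's inequality, and two facts about centered Gaussian vectors: their linear images are Gaussian, and their laws are determined by their covariances.

\begin{lemma}[Sign flip]
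\label{lem:flip}
Let $(v,r)$ be centered and jointly Gaussian, and let $m$ be a linear function of $r$ with $\E[mr^\top]=\E[vr^\top]$. Then $m=\E[v\mid r]$, and every measurable $h$ satisfies
\begin{equation}
\E\|h(r)-v\|^2=\E\|h(r)-m\|^2+\E\|v-m\|^2 .
\label{eq:pyth}
\end{equation}
\end{lemma}

The reason is that reversing the sign of $v-m$ leaves its joint law with $r$ unchanged (App.~\ref{app:flip}). Covariances may be singular, and both sides of \eqref{eq:pyth} may be infinite.

\section{Which filter helps? The Bayes gap from two moments}
\label{sec:gap}

We begin with the central result, Thm.~5.2 of \citet{W}.

\begin{assumption}[Gaussian process benchmark]
\label{as:gp}
The latent corrections $(f_\star,f_x)\in\R^n\times\R$ are centered Gaussian with covariance
$\tau^2\begin{psmallmatrix}K&k_x\\k_x^\top&\kappa_x\end{psmallmatrix}\succeq0$.
The data are $r=f_\star+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(f_\star,f_x)$. Set $\lambda_\star:=\sigma^2/\tau^2$ and $q_\star(\lambda):=1/(\lambda+\lambda_\star)$.
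\end{assumption}

\begin{theorem}[Bayes-gap identity]
\label{thm:gap}
Under Assumption~\ref{as:gp}, let $u_1,\dots,u_n$ be an orthonormal basis with $Ku_i=\lambda_iu_i$. The Bayes-optimal estimator of $f_x$ is
\[
f_{\mathrm{Bayes}}(x)=\E[f_x\mid r]=k_x^\top(K+\lambda_\star I_n)^{-1}r,
\]
and, for every $q$,
\[
\E\bigl[\{\hat h_q(x)-f_{\mathrm{Bayes}}(x)\}^2\bigr]
=\sum_{i=1}^n(\tau^2\lambda_i+\sigma^2)(u_i^\top k_x)^2\,\{q(\lambda_i)-q_\star(\lambda_i)\}^2 .
\]
\end{theorem}

The proof (App.~\ref{app:gap}) expands $\hat h_q(x)$ in the uncorrelated variables $u_i^\top r$. Its covariance with each of them identifies the optimal filter, and its variance gives the gap.

\begin{takeaway}{Takeaway (C1): one expansion gives both assertions}
The Bayes estimator is the member $q_\star$ of a linear family. The gap of any other member $q$ is therefore the variance of the member $q-q_\star$.
\end{takeaway}

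\section{Update steps without PAC-Bayes}
\label{sec:steps}

We turn to the choice of $T$. Fix $K\succeq0$ and $\rho>0$ with $\rho\lambda_{\max}(K)<1$. For $T\in\mathbb N_0$, the evidence covariance and the normalized negative log-evidence are
\[
\Sigma_T:=\sigma^2(I_n-\rho K)^{-T},\qquad
\ell_T(r):=\frac1{2n}\bigl\{\log\det\Sigma_T+r^\top\Sigma_T^{-1}r\bigr\}.
\]
Here the exponent $-T$ denotes a matrix power.

\begin{assumption}[Gaussian residuals]
\label{as:ref}
The residuals satisfy $r\sim\mathcal N(0,\Sigma_\star)$ for an arbitrary $\Sigma_\star\succ0$.
\end{assumption}

Let $\mathcal T\subset\mathbb N_0$ be finite and nonempty, and define
\[
\mathcal L(T):=\E[\ell_T(r)],\quad
A_T:=\Sigma_\star^{1/2}\Sigma_T^{-1}\Sigma_\star^{1/2},\quad
v_T:=\frac{\tr(A_T^2)}n,\quad
\bar v:=\max_{T\in\mathcal T}v_T .
\]
Thm.~7.2 of \citet{W} concerns a mode $T_{\mathrm{MAP}}$ of the Gibbs weights $\exp\{-\beta n\ell_T(r)\}$ under a uniform prior on $\mathcal T$, for a specified $\beta>0$. For every $\beta>0$, such a mode is simply a minimizer of $\ell_T(r)$. That theorem is inequality \eqref{eq:map} below.

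\begin{theorem}[Guarantee for selecting $T$]
\label{thm:steps}
Under Assumption~\ref{as:ref}, let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}
\mathcal L(T)\le\ell_T(r)+\sqrt{\frac{v_T\log(|\mathcal T|/\delta)}{n}}
\qquad\text{for all }T\in\mathcal T.
\label{eq:allT}
\end{equation}
In particular, on this event,
\begin{equation}
\mathcal L(T_{\mathrm{MAP}})\le\ell_{T_{\mathrm{MAP}}}(r)
+\sqrt{\frac{\bar v\{\log|\mathcal T|+\log(1/\delta)\}}{n}} .
\label{eq:map}
\end{equation}
\end{theorem}

For fixed $T$, the difference $\mathcal L(T)-\ell_T(r)$ is a positive combination of variables $1-\xi_i^2$, where the $\xi_i$ are independent standard normals. The proof (App.~\ref{app:steps}) bounds its upper tail and adds the failure probabilities.

\textbf{What cannot be removed.}\,
Take $\mathcal T=\{0\}$, $\Sigma_\star=\sigma^2\diag(\alpha_i)$ with $\alpha_i>0$, and $\delta=e^{-t}$. Then \eqref{eq:map} says that
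\[
\Prob\Bigl(\sum_i\alpha_i(1-\xi_i^2)>2\|\alpha\|\sqrt t\Bigr)\le e^{-t},
\]
which is the lower-tail inequality of \citet{LM}. Any proof of the theorem therefore proves this inequality. Ours adds only a change of basis and a sum over $\mathcal T$.

\textbf{A by-product.}\,
When one basis serves all horizons, the sum over $\mathcal T$ can be avoided as well. The next result is not needed for any of the three theorems.

\begin{proposition}[No penalty for the grid]
\label{prop:gridfree}
Under Assumption~\ref{as:ref}, suppose that $\Sigma_\star K=K\Sigma_\star$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\mathcal L(T)\le\ell_T(r)+\sqrt{\frac{\bar v\log(1/\delta)}{n}}
\qquad\text{for all integers }T\ge\min\mathcal T .
\]
\end{proposition}

The hypothesis holds under Assumption~\ref{as:gp}, where $\Sigma_\star=\tau^2K+\sigma^2I_n$. The proof is in App.~\ref{app:gridfree}.

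\begin{takeaway}{Takeaway (C2): a scalar tail bound suffices}
The guarantee holds for any rule that picks $T$ from the grid, and Gibbs posteriors play no part in it. Under the benchmark, the size of the grid is irrelevant too.
\end{takeaway}

\section{Subspace selection by termwise comparison}
\label{sec:subspace}

The remaining choice is the set of update directions, the subject of Thm.~8.2 of \citet{W}.

\begin{assumption}[Linear-Gaussian correction]
\label{as:lin}
The data are $r=Ju_\star+\varepsilon$, where $J\in\R^{n\times p}$, and $u_\star\sim\mathcal N(0,\Sigma)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ are independent.
\end{assumption}

Errors are measured in a query metric $Q\succeq0$, so the target is $Q^{1/2}u_\star$. Let $V:=\range(Q)$; the statement and its proof also hold with $V=\R^p$. For an orthogonal projector $\Pi$ onto a subspace of $V$, put
\[
\mathcal R(\Pi):=\inf_{h}\E\|h(r)-Q^{1/2}u_\star\|^2,
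\]
where $h$ runs over measurable maps into $\range(\Pi)$. Define
\[
\mathcal I_Q:=Q^{1/2}\Sigma J^\top(J\Sigma J^\top+\sigma^2I_n)^{-1}J\Sigma Q^{1/2},
\]
and let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues on $V$. A \emph{top-$k$ eigenspace} is the span of $k$ orthonormal eigenvectors in $V$ with eigenvalues $\mu_1,\dots,\mu_k$. It is unique unless $\mu_k=\mu_{k+1}$.

\begin{theorem}[All optimal update subspaces]
\label{thm:subspace}
Under Assumption~\ref{as:lin},
\[
\mathcal R(\Pi)=\tr(Q\Sigma)-\tr(\Pi\mathcal I_Q).
\]
For $1\le k\le\dim V$, a rank-$k$ projector minimizes $\mathcal R$ among rank-$k$ projectors if and only if its range is a top-$k$ eigenspace of $\mathcal I_Q$.
\end{theorem}

The risk formula comes from Lemma~\ref{lem:flip}. To maximize the trace, we subtract $\mu_k$ from every eigenvalue, which shifts the objective by a constant (App.~\ref{app:subspace}).

\begin{takeaway}{Takeaway (C3): directions can be judged one at a time}
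An optimal subspace keeps every eigendirection above the level $\mu_k$ and avoids every one below it. Only ties leave a choice.
\end{takeaway}

\section{Discussion}

The three theorems rest on a symmetry of Gaussian residuals and on scalar estimates in an eigenbasis. None of our proofs uses a lemma of \citet{W}, adds a hypothesis, or loses a constant.

\textbf{What is and is not new.}\,
We simplify the proofs of the TTT theorems. We do not claim new proofs of the classical facts credited in Sec.~\ref{sec:intro}; we write out the short part of each that is needed. Relative to the source, the arguments also give the horizon-specific factor $v_T$, Prop.~\ref{prop:gridfree}, the equality case in Thm.~\ref{thm:subspace}, and an extension to elliptical laws (App.~\ref{app:elliptical}).

\textbf{Scope and an open question.}\,
The appendix of \citet{W} also contains a relative-entropy bound for randomized horizons. It is not part of the three theorems, and we bypass it. We do not know whether Prop.~\ref{prop:gridfree} holds with the same constant when $\Sigma_\star$ and $K$ do not commute.

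\appendix

\section{Roadmap}

App.~\ref{app:proofs} proves the lemma and the three theorems. App.~\ref{app:ext} contains two extensions, on which App.~\ref{app:proofs} does not depend.

\section{Proofs (in order of appearance)}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:flip}}
\label{app:flip}

\begin{proof}
Let $e:=v-m$. Since $\E[er^\top]=0$, the centered Gaussian vectors $(r,e)$ and $(r,-e)$ have the same covariance, and hence the same law. Thus $\E[e\mid r]=-\E[e\mid r]$, which gives $m=\E[v\mid r]$. Likewise, $g:=h(r)-m$ is a function of $r$, so $\E\|g-e\|^2=\E\|g+e\|^2$. Both equal their average, which is $\E\|g\|^2+\E\|e\|^2$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Put $z_i:=u_i^\top r$, $b_i:=u_i^\top k_x$, and $s_i:=\tau^2\lambda_i+\sigma^2$. By Assumption~\ref{as:gp}, the $z_i$ are uncorrelated with variances $s_i$, and $\E[f_xz_i]=\tau^2b_i$. Since $\hat h_q(x)=\sum_ib_iq(\lambda_i)z_i$,
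\[
\E[\hat h_q(x)\,z_i]=s_ib_i\,q(\lambda_i),
\qquad
\E[\hat h_q(x)^2]=\sum_is_ib_i^2\,q(\lambda_i)^2 .
\]
At $q=q_\star$, the first expression equals $\tau^2b_i=\E[f_xz_i]$ for every $i$. By Lemma~\ref{lem:flip}, $\hat h_{q_\star}(x)$ is therefore the posterior mean and minimizes the risk. The second expression, with $q-q_\star$ in place of $q$, is the claimed identity.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:steps}}
\label{app:steps}

\begin{proof}
Fix $T$ and set $t:=\log(|\mathcal T|/\delta)>0$. Let $\alpha_i>0$ be the eigenvalues of $A_T$, and put $c_i:=\alpha_i\sqrt{t/(nv_T)}$, so that $\sum_ic_i^2=t$. The coordinates $\xi_i$ of $\Sigma_\star^{-1/2}r$ in an orthonormal eigenbasis of $A_T$ are independent standard normals, and $r^\top\Sigma_T^{-1}r=\sum_i\alpha_i\xi_i^2$. Hence
\begin{equation}
\mathcal L(T)-\ell_T(r)=\frac1{2n}\sum_i\alpha_i(1-\xi_i^2)
=\frac{S}{2t}\sqrt{\frac{v_Tt}{n}},
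\qquad S:=\sum_ic_i(1-\xi_i^2).
\label{eq:S}
\end{equation}
So \eqref{eq:allT} fails at $T$ exactly when $S>2t$. For $c\ge0$,
\begin{equation}
\E\,e^{c(1-\xi_i^2)}
=\frac{e^c}{\sqrt{2\pi}}\int_{\R}e^{-(1+2c)y^2/2}\,dy
=\frac{e^c}{\sqrt{1+2c}}\le e^{c^2},
\label{eq:mgf}
\end{equation}
because $\log(1+2c)=\int_0^{2c}(1+y)^{-1}dy\ge\int_0^{2c}(1-y)\,dy=2c-2c^2$. Independence gives $\E e^S\le e^t$, and Markov's inequality gives $\Prob(S>2t)\le e^{-t}=\delta/|\mathcal T|$. Summing over $T\in\mathcal T$ proves \eqref{eq:allT}. Taking $T=T_{\mathrm{MAP}}$ and using $v_T\le\bar v$ gives \eqref{eq:map}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:subspace}}
\label{app:subspace}

\begin{proof}
Put $v:=Q^{1/2}u_\star$ and $m:=Q^{1/2}\Sigma J^\top(J\Sigma J^\top+\sigma^2I_n)^{-1}r$. The inverted matrix is $\E[rr^\top]$, so $\E[mr^\top]=Q^{1/2}\Sigma J^\top=\E[vr^\top]$ and $\E[mm^\top]=\mathcal I_Q$. Let $h=h(r)$ take values in $\range(\Pi)$, so that $h^\top m=h^\top\Pi m$. Subtracting from \eqref{eq:pyth} its case $h=0$ yields
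\[
\E\|h-v\|^2-\tr(Q\Sigma)
=\E\|h-m\|^2-\E\|m\|^2
=\E\|h-\Pi m\|^2-\tr(\Pi\mathcal I_Q).
\]
The minimum is attained at $h=\Pi m$, which proves the risk formula.

Let $(e_i)$ be an orthonormal basis of $V$ with $\mathcal I_Qe_i=\mu_ie_i$. If $\Pi$ has rank $k$, the numbers $\gamma_i:=\|\Pi e_i\|^2$ lie in $[0,1]$ and sum to $k$. Therefore
\[
\tr(\Pi\mathcal I_Q)=k\mu_k+\sum_i(\mu_i-\mu_k)\gamma_i
\le k\mu_k+\sum_i\max\{\mu_i-\mu_k,0\}=\sum_{i\le k}\mu_i .
\]
Equality holds exactly when $\range(\Pi)$ contains every $e_i$ with $\mu_i>\mu_k$ and is orthogonal to every $e_i$ with $\mu_i<\mu_k$. Its remaining directions then have eigenvalue $\mu_k$, so this condition says precisely that $\range(\Pi)$ is a top-$k$ eigenspace.
\end{proof}

\section{Extensions}
\label{app:ext}

\subsection{Proof of Prop.~\ref{prop:gridfree}}
\label{app:gridfree}

We use the maximal inequality of \citet{Doob}: a nonnegative submartingale $M_1,\dots,M_n$ satisfies $\Prob(\max_jM_j\ge a)\le\E[M_n]/a$ for every $a>0$.

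\begin{proof}
Choose a common orthonormal eigenbasis of $K$ and $\Sigma_\star$, ordered so that the eigenvalues of $K$ satisfy $\lambda_1\le\dots\le\lambda_n$. It diagonalizes every $A_T$. Let $T_0:=\min\mathcal T$ and $t:=\log(1/\delta)$. In this basis, define $\alpha_i$, $c_i$, and $\xi_i$ as in App.~\ref{app:steps}, for the horizon $T_0$ and this value of $t$.

The sums $S_j:=\sum_{i\le j}c_i(1-\xi_i^2)$ have independent centered increments and are bounded above, so $e^{S_j}$ is a submartingale by Jensen's inequality. By \eqref{eq:mgf}, $\E e^{S_n}\le e^t$. Hence $\max_jS_j\le2t$ with probability at least $1-\delta$.

For $T\ge T_0$, the eigenvalues of $A_T$ are $w_i\alpha_i$, where $w_i:=(1-\rho\lambda_i)^{T-T_0}$. With $w_{n+1}:=0$, we have $1\ge w_1\ge\dots\ge w_{n+1}$. In particular, $\bar v=v_{T_0}$. On the event above, summation by parts gives
\[
\sum_{i=1}^nw_ic_i(1-\xi_i^2)=\sum_{j=1}^n(w_j-w_{j+1})S_j\le2t\,w_1\le2t .
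\]
As in \eqref{eq:S}, $\mathcal L(T)-\ell_T(r)$ equals the left side multiplied by $(2t)^{-1}\sqrt{\bar vt/n}$. The event does not depend on $T$, so the bound holds for all $T\ge T_0$ at once.
\end{proof}

\subsection{Elliptical laws}
\label{app:elliptical}

Lemma~\ref{lem:flip} remains true when $(v,r)$ is a linear image of an orthogonally invariant random vector $W$ with covariance $I$. Indeed, the characteristic function of $MW$ at $y$ depends only on $\|M^\top y\|$, so two linear images of $W$ with the same covariance have the same law. This is all that App.~\ref{app:flip} uses. The rest of Apps.~\ref{app:gap} and~\ref{app:subspace} involves only second moments. Thms.~\ref{thm:gap} and~\ref{thm:subspace} therefore hold whenever $(f_x,r)$, respectively $(u_\star,r)$, is such an image and has the covariance of the corresponding Gaussian model. Jointly Student-$t$ models with finite variance are an example.

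\end{document}
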